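# Markov Inclusion of Relational Causal Models under Path Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Honavar characterized when two Relational Causal Models (RCMs) entail the same independence relations under path semantics. We extend their theorem from Markov equivalence to *Markov inclusion*, in which the relations entailed by one model are contained in those entailed by the other. Our characterization yields a test that runs in polynomial time for every fixed hop length. For unbounded hop length, inclusion is coNP-hard with only four attribute classes, whereas equivalence is decidable in polynomial time. Our proof of the latter closes a gap in the published test. We also determine exactly the entity-relationship diagrams on which Meek's conjecture holds for RCMs.

## 1 INTRODUCTION

Causal models are compared through the conditional independence relations that they entail. *Markov equivalence* tells us which models cannot be told apart. *Markov inclusion* tells us when one model is a valid, though perhaps redundant, description of another, and it is the order along which greedy search moves. Both are well understood for directed acyclic graphs (DAGs). Verma and Pearl (1990) characterized equivalence. Meek (1997) conjectured that inclusion is generated by edge additions and covered edge reversals. Kočka et al. (2001) proved a special case, Chickering (2002) proved the conjecture, and Peña (2011) extended it to chain graphs.

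Less is known for RCMs, each of which stands for infinitely many DAGs. Maier et al. (2013) reasoned about them through abstract ground graphs, which Lee and Honavar (2015) showed to be incomplete. Lee and Honavar (2016) introduced path semantics and proved that two RCMs are Markov equivalent exactly when their ground graphs are equivalent on every relational skeleton. Later work has addressed imperfect tests (Lee and Honavar, 2019), cycles (Ahsan et al., 2022), latent confounders (Negro et al., 2025), and identification (Ejaz and Bareinboim, 2026). To our knowledge, inclusion of RCMs has not been characterized.

This paper supplies such a characterization. Our contributions are: (i) a finite necessary and sufficient criterion for inclusion, testable in time $2^{O(h\log h)}N^{O(1)}$ for hop length $h$ and input size $N$; (ii) a proof that inclusion is coNP-hard and, under the Exponential Time Hypothesis, cannot be decided in time $2^{o(h)}N^{O(1)}$; (iii) a polynomial-time test for equivalence, with an example showing that the three characteristic anchors of Lee and Honavar (2016) do not suffice to detect unshielded triples; and (iv) a proof that Meek's conjecture holds on a diagram if and only if no participation of cardinality *one* lies on a cycle of a skeleton.

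## 2 PRELIMINARIES

A *walk* may repeat vertices, and a *path* may not. A walk *backtracks* if it traverses an edge twice in succession. Every vertex counts among its own ancestors and descendants. The *family* of a vertex consists of the vertex and its parents, and the *moral graph* joins any two members of a family. For DAGs on the same vertices, $\mathcal G\preceq\mathcal G'$ means that every d-separation of $\mathcal G'$ holds in $\mathcal G$. We use three standard facts about finite DAGs.

**(D1)** d-separation satisfies the graphoid axioms, including intersection. If, in some topological order of $\mathcal G'$, each vertex is d-separated in $\mathcal G$ from its other predecessors by its parents in $\mathcal G'$, then $\mathcal G\preceq\mathcal G'$ (Pearl, 1988).

**(D2)** Distinct vertices $u,w\notin C$ are d-connected given $C$ if and only if they are joined by a walk whose interior occurrences are colliders exactly when they lie in $C$ (Shachter, 1998). Equivalently, a path avoiding $C$ joins them in the moral graph of the subgraph induced by the ancestors of $C\cup\{u,w\}$ (Lauritzen et al., 1990).

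**(D3)** Two DAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). Reversing an edge $x\to y$ with $pa(y)=pa(x)\cup\{x\}$ gives an equivalent DAG (Chickering, 1995).

**Relational Domain** A schema consists of entity classes, relationship classes, cardinalities, and a set $\mathcal A$ of attribute classes. Its *diagram* has an edge $\{E,R\}$, labeled *one* or *many*, whenever entity class $E$ participates in relationship class $R$. We call an edge labeled *one* **rigid**.

A *fragment* is a graph of items in which:

- adjacent items have adjacent classes;
- a relationship item has at most one neighbor of each class;
- an entity of class $E$ has at most one neighbor of class $R$ if $\{E,R\}$ is rigid.

A *skeleton* is a finite fragment in which every relationship item has all its participants. Any finite fragment can be *completed* to a skeleton by adding fresh pendant entities. Completion creates no new path between old items.

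### 2.1 RELATIONAL CAUSAL MODEL

The *type* of a walk of items is its sequence of classes. A *relational path* is the type of a path in a fragment. Equivalently, it is a walk in the diagram whose only backtracks have the form $R,E,R$ with $\{E,R\}$ not rigid. Its *hop length* is its number of edges. We write $\tilde P$ for the reverse of $P$ and $PQ$ for concatenation. Under path semantics, $P|_i$ is the set of ends of paths of type $P$ that start at item $i$.

An RCM $\mathcal M$ is a finite set $\mathbf D$ of dependencies $P.Z\to\mathcal V_X$, where $\mathcal V_X$ is the attribute class $X$ with the zero-hop path. The dependencies must form an acyclic directed multigraph on $\mathcal A$, the *class graph*. When it is convenient to read the path from cause to effect, we write $Z\xrightarrow{\tilde P}X$. On a fragment $\sigma$, the *ground graph* $\mathcal G^{\mathcal M}_\sigma$ has an edge $k.Z\to i.X$ whenever $k\in P|_i$ for some $P.Z\to\mathcal V_X$ in $\mathbf D$.

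**Relational d-separation** For relational variables with a common base class, $\mathcal M$ entails $U\perp\!\!\!\perp V\mid\mathbf W$ if $\mathbf W|_i$ d-separates $U|_i$ from $V|_i$ for every skeleton and every base item $i$. As usual, members of $\mathbf W|_i$ are discarded from the other two sets.

## 3 RIGID PATHS

Walks, dependencies, and edges between items are called rigid if they use only rigid edges of the diagram. A *lift* of a diagram walk is a walk of items of that type. A rigid walk $\omega$ has at most one lift from a given item. Cancelling its backtracks gives a relational path $\mathrm{red}(\omega)$. If $\omega$ lifts from $i$, then so does $\mathrm{red}(\omega)$, with the same end.

If $\omega$ is followed by an arbitrary relational path $P$, write

$$\mathrm{red}(\omega)=\rho_1\rho_2,\qquad P=\tilde\rho_2P' \tag{1}$$

with $\rho_2$ as long as possible, and put $\mathrm{red}(\omega P)=\rho_1P'$. This is a relational path. It results from cancelling the rigid backtracks of $\omega P$ in any order.

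The next two constructions are adapted from Stallings (1983). A *folding* of a relational path $R$ from $i$ to $k$ is a fragment formed by the items and edges of a walk of type $R$ from $i$ to $k$. The *saturation* $K^\infty$ of a fragment $K$ is obtained by repeatedly giving a fresh neighbor to each item that lacks one across a rigid edge of the diagram. It consists of $K$ with possibly infinite trees attached. Hence every cycle of $K^\infty$ lies in $K$, as does every non-backtracking walk with both ends in $K$. In $K^\infty$, a rigid walk lifts from every item of its first class, and distinct starts give distinct ends.

**Lemma 1.** *Let $Q_1,\dots,Q_r$ be consecutive relational paths, all but possibly the last rigid, and let $R=\mathrm{red}(Q_1\cdots Q_r)$. Call $i$ and $k$ chained if a succession of paths of types $Q_1,\dots,Q_r$ leads from $i$ to $k$.*

*(a) If $K$ is a path of type $R$ from $i$ to $k$, then $i$ and $k$ are chained in $K^\infty$.*

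*(b) If $i$ and $k$ are chained in $\sigma$, then $\sigma$ contains a folding $K$ of $R$ from $i$ to $k$ such that they are chained in $K^\infty$. If no rigid edge of $\sigma$ lies on a cycle, then $k\in R|_i$.*

*Proof.* Apply (1) with $\omega=Q_1\cdots Q_{r-1}$ and $P=Q_r$. In (a), $K$ consists of a lift of $\rho_1$ followed by a path $\mathbf p'$ of type $P'$. In (b), let $\gamma$ be the given walk of type $\omega P$. Its last path first retraces the $\rho_2$-part of the lift of $\rho_1\rho_2$ from $i$, and then continues with a path $\mathbf p'$ of type $P'$. Let $K$ be the union of the lift of $\rho_1$ and $\mathbf p'$.

In both cases, let $\gamma^*$ be the lift of $\omega\tilde\rho_2$ from $i$ in $K^\infty$, followed by $\mathbf p'$. This is a walk from $i$ to $k$, because $\omega\tilde\rho_2$ reduces to $\rho_1$. Cut it into pieces of types $Q_1,\dots,Q_r$. No piece backtracks: relational paths do not backtrack on rigid edges, and all other steps belong to the path $\mathbf p'$. In (a), $K^\infty$ is a tree, so the pieces are paths.

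In (b), we claim that whenever $\gamma^*$ is in $K$, $\gamma$ is at the same item. This is clear on $\mathbf p'$. At an earlier position, reduce the prefix traversed so far. Its lift in $K^\infty$ does not backtrack and has both ends in $K$. It therefore lies in $K$ and is also the lift in $\sigma$, which proves the claim. A piece of $\gamma^*$ that repeated an item would contain a cycle, necessarily in $K$. The corresponding piece of $\gamma$ would then repeat an item, which is impossible.

Finally, the walk of type $R$ that defines $K$ does not backtrack, and any cycle in it uses a rigid edge. If $\sigma$ has no such cycle, this walk is a path. □

## 4 MARKOV INCLUSION OF RCMS

**Definition 2** (Markov Inclusion)**.** For RCMs over the same schema, $\mathcal M\preceq\mathcal M'$ if every relational d-separation entailed by $\mathcal M'$ is entailed by $\mathcal M$.

Let $\mathbf D$ and $\mathbf D'$ be the two sets of dependencies, and let $pa'$ denote parents in ground graphs of $\mathcal M'$. Fix any topological order $<$ of the class graph of $\mathcal M'$. Relative to an attribute class $X$, a class $Z$ and its vertices are *low* if $Z\le X$, and *high* otherwise.

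An *$X$-walk* is a nonempty walk in a ground graph of $\mathcal M$, from a vertex of class $X$ to a low vertex, whose interior occurrences are colliders exactly when they are low. A *violation* is an $X$-walk, for some $X$, from a vertex $u$ to a vertex $w\notin\{u\}\cup pa'(u)$. A violation in any fragment gives one in a skeleton: keep only the finitely many paths of items that carry it, and complete them.

**Theorem 3.** *The following are equivalent: (i) $\mathcal M\preceq\mathcal M'$; (ii) $\mathcal G^{\mathcal M}_\sigma\preceq\mathcal G^{\mathcal M'}_\sigma$ for every skeleton $\sigma$; (iii) no skeleton contains a violation.*

*Proof.* For a vertex $u=i.X$ of a ground graph, let $L$ be the set of low vertices, and consider the statement

$$u\perp\!\!\!\perp L\setminus(\{u\}\cup pa'(u))\mid pa'(u). \tag{2}$$

It always holds under $\mathcal M'$. If it always holds under $\mathcal M$, then (ii) follows from (D1). Clearly (ii) implies (i).

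Assume (i), and let $w=k.Z$ belong to the middle set in (2). If $i$ and $k$ lie in different components of the skeleton, then $u$ and $w$ are separated. Otherwise, let $R$ be the type of a path from $i$ to $k$. Then $\mathcal M'$ entails $\mathcal V_X\perp\!\!\!\perp R.Z\mid pa(\mathcal M',\mathcal V_X)$, and so does $\mathcal M$. Thus $pa'(u)$ separates $u$ from each such $w$. This gives (2), and hence (ii).

By (D2) and passage to a shortest subwalk, an $X$-walk leads from $u$ to a low vertex $w\ne u$ exactly when they are d-connected given $L\setminus\{u,w\}$. Under (ii), statement (2) and weak union therefore exclude violations. Under (iii), intersection gives (2), and hence (ii). □

Applying this result in both directions gives Theorem 3 of Lee and Honavar (2016). Like that theorem, it quantifies over infinitely many skeletons. Moreover, a violation can be arbitrarily long, unlike an unshielded triple. We next remove both difficulties.

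### 4.1 A FINITE CHARACTERIZATION

A dependency of $\mathcal M$ from $Z$ to $Y$ is *inverted* if some descendant of $Y$ in $\mathcal M$ precedes $Z$ under $<$. The following lemma extends the idea behind relational bivariate orientation (Maier et al., 2013).

**Lemma 4.** *If $\mathcal M\preceq\mathcal M'$, then every inverted dependency is rigid.*

*Proof.* Otherwise, choose a counterexample whose tail $Z_0$ comes last in a topological order of $\mathcal M$. Extend it to a directed chain $Z_0\to Z_1\to\dots\to Z_r$, stopping at the first class $Z_r<Z_0$. The later dependencies of the chain are inverted, and hence rigid.

Take a path of items realizing the first dependency. It has a non-rigid edge. At the entity on that edge, attach a second copy of the part of the path that begins with this edge. We obtain a tree fragment $K$ with two paths of the same type that share exactly one end. In the tree $K^\infty$, the rest of the chain can be followed from every vertex of class $Z_1$, and distinct starts give distinct ends.

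If the two paths give $y\leftarrow z\to y'$, follow the chain from both $y$ and $y'$. This yields a $Z_r$-walk between distinct vertices of class $Z_r$. If they give $z\to y\leftarrow z'$, follow the chain from $y$ and return along it. This yields a $Z_0$-walk from $z$ to $z'$. Vertices of the same class are never adjacent, so either walk is a violation. □

**Definition 5** (Route)**.** An *$X$-route* is a nonempty walk in the class graph of $\mathcal M$, from $X$ to a low class, whose interior occurrences are colliders exactly when they are low.

Every dependency of a route, except possibly the last, is inverted. Indeed, its tail is the initial $X$ or a high class. Following the route in the direction of its arrow, we pass through high non-colliders until we reach a low class. That class differs from the tail by acyclicity, so it precedes the tail.

Suppose that all inverted dependencies are rigid. Read the relational paths $Q_1,\dots,Q_r$ of a route in the direction of travel. We call $\mathrm{red}(Q_1\cdots Q_r)$ the *reduct* of the route.

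**Theorem 6** (Characterization)**.** *$\mathcal M\preceq\mathcal M'$ if and only if the following conditions hold.*

*(C1) Every inverted dependency of $\mathcal M$ is rigid.*

*(C2) If an $X$-route ends at $Z$ and has reduct $R$, then $R.Z=\mathcal V_X$ or $R.Z\to\mathcal V_X\in\mathbf D'$.*

*(C3) If $R.Z\to\mathcal V_X\in\mathbf D'$ and $K$ is a folding of $R$ from $i$ to $k$ on which $k.Z\notin pa'(i.X)$, then no $X$-walk leads from $i.X$ to $k.Z$ in $K^\infty$.*

*Proof.* (Only if part) Lemma 4 gives (C1). Suppose that a route fails (C2), and let $K$ be a path of type $R$ from $i$ to $k$. By Lemma 1(a), the route is realized by an $X$-walk from $i.X$ to $k.Z$ in $K^\infty$. The only path from $i$ to $k$ has type $R$, so this is a violation. A failure of (C3) is also a violation, since saturation adds no path from $i$ to $k$.

(If part) Suppose that $\sigma$ has a violation from $i.X$ to $k.Z$. Its dependencies form an $X$-route, with reduct $R$. Lemma 1(b) gives a folding $K\subseteq\sigma$ of $R$ from $i$ to $k$ such that the route is realized in $K^\infty$. Since $k.Z\neq i.X$, we have $R.Z\ne\mathcal V_X$, and (C2) gives $R.Z\to\mathcal V_X\in\mathbf D'$. Since $K\subseteq\sigma$, we have $k.Z\notin pa'(i.X)$ on $K$. This contradicts (C3). □

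### 4.2 TESTING INCLUSION

Routes can be infinite in number, but they have a compact summary. The *state* of a proper prefix of an $X$-route records its last class, whether it enters that class by an arrowhead, and its reduced path. The empty prefix has a state of its own.

```
Algorithm 1  Testing whether M ⪯ M′.
1: fix a topological order < of M′
2: if (C1) fails then return False
3: for X in A do
4:    generate the states of X breadth-first, and
      return False if their number exceeds 2|A|(|D′|+1)+1
5:    if a state and one more dependency fail (C2) then return False
6:    for R.Z → V_X in D′ and every folding K of R do
7:       if K fails (C3) then return False
8: return True
```

**Theorem 7.** *Algorithm 1 decides inclusion in time $2^{O(h\log h)}N^{O(1)}$, where $h$ is the maximum hop length in $\mathcal M'$. Conditions (C1) and (C2) take polynomial time. Inclusion belongs to $\Pi_2^p$, and to coNP if all cardinalities are one.*

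*Proof.* Condition (C1) is a reachability test, so assume that it holds. Consider a nonempty class walk from $X$ that obeys the collider rule. It is a proper prefix of a route exactly when it ends at a high class with a low descendant, or enters a low class by an arrowhead. In the first case, continue along a directed chain to the first low class. In the second, retrace the walk. The successors of a state can therefore be computed from the state alone.

For each class $Y$ occurring in a state, fix a directed chain from $Y$ to a first low class, empty if $Y$ is low. This chain is rigid by (C1). Appending it turns nonempty prefixes ending at $Y$ into routes, and distinct reduced paths give distinct reducts. So (C2) permits at most $|\mathbf D'|+1$ reduced paths for $Y$, which justifies Line 4. Every route is a proper prefix followed by one dependency, which justifies Line 5.

A folding is determined by a partition of at most $h+1$ positions. In $K^\infty$, a state determines an item, namely the end of the lift of its reduced path from $i$. For Line 7, search the states again, using only transitions whose lifts are paths. Then test whether a final dependency leads from a reached state to $k.Z$.

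Each folding thus takes polynomial time, apart from polynomially many tests for a path of given type between two items. There are at most $(h+1)!$ paths between two items of $K^\infty$, which gives the time bound. Each such test is in NP, and is polynomial if all edges are rigid. Guessing the folding gives the last assertion. □

## 5 COMPLEXITY OF INCLUSION AND EQUIVALENCE

### 5.1 HARDNESS OF INCLUSION

For DAGs, (D1) decides inclusion in polynomial time. The relational problem is harder. The Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 8.** *Deciding $\mathcal M\preceq\mathcal M'$ is coNP-hard, even when there are four attribute classes, $\mathcal M$ has three dependencies, and all cardinalities are one. Under the Exponential Time Hypothesis, it cannot be decided in time $2^{o(h)}N^{O(1)}$.*

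*Proof.* Let $\varphi$ be a 3-CNF formula on $x_1,\dots,x_n$, and let $m=2n$. Number the literals $x_t$ and $\neg x_t$ by $2t-1$ and $2t$. We construct models for which inclusion holds exactly when $\varphi$ is unsatisfiable.

*The schema.* Take letters $\alpha,v_0,\dots,v_n,g_0,\dots,g_m$. Each letter $c$ has two entity classes $c^-,c^+$ and a relationship class $R_c$ between them. An occurrence of $c$ stands for the *block* $[c^-,R_c,c^+]$. With four further entity classes $O_0,\dots,O_3$, let

$$\begin{aligned}
P_1&=O_0\ \alpha\ v_0\ v_1\cdots v_n\ O_1,\\
P_2&=O_1\ \alpha\ g_m\cdots g_1\ g_0\ O_2,\\
P_3&=O_2\ \ell_0\ g_0\ \ell_1\ g_1\cdots\ell_m\ g_m\ O_3,
\end{aligned}$$

where $\ell_j$ is an occurrence of the letter $v_{\lceil j/2\rceil}$. Every two consecutive symbols are joined by a binary relationship class used nowhere else. All cardinalities are one.

*Gluings.* A *gluing* is a union of consecutive paths $\mathbf p_1,\mathbf p_2,\mathbf p_3$ of these types. By rigidity, two blocks of the same letter are disjoint or equal, and in the latter case we call them *glued*. Blocks on the same path are disjoint. A gluing is therefore specified by the following choices, every combination of which gives a fragment:

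- whether $\alpha$ is glued, and whether each $g_j$ is glued;
- for each $t$, whether the block $v_t$ of $\mathbf p_1$ is glued to an occurrence in $\mathbf p_3$, and to which one.

Call $\ell_j$ *active* if it is glued. Active blocks appear in the same order on $\mathbf p_1$ and $\mathbf p_3$. The letters $\alpha,v_0,g_0,\dots,g_m$ are *guards*, and a gluing is *regular* if all guards are glued. Regular gluings correspond to consistent sets of active literals.

*The models.* Put an attribute class $X_t$ on $O_t$, and let $\mathcal M$ be

$$X_0\xrightarrow{P_1}X_1\xrightarrow{P_2}X_2\xrightarrow{P_3}X_3 .$$

The model $\mathcal M'$ keeps the first dependency and reverses the other two. It has two dependencies from $X_0$ to $X_2$: one along $P_1P_2$, and one along the shortcut that switches from $P_1$ to $P_2$ at $\alpha^+$. It also has $X_0\xrightarrow{R}X_3$ for every $R$ in a set $\mathbf R$ defined below. We use the order $X_0<X_3<X_2<X_1$.

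Every ground graph of $\mathcal M$ is a disjoint union of directed chains. No $X_1$-walk reaches class $X_3$, since it would cross a low non-collider of class $X_2$. Vertices of classes $X_0$ and $X_2$ on one chain are adjacent under $\mathcal M'$, whether or not $\alpha$ is glued. So a violation can only lead from class $X_3$ to class $X_0$. By Theorem 3, inclusion holds if and only if every gluing has a path from $O_0$ to $O_3$ with type in $\mathbf R$.

*Hairpins.* Suppose that $g_r,\dots,g_s$ are glued. For $r<t\le s$, a *strand* of $\mathbf p_2$ joins $g_t^+$ to $g_{t-1}^-$, and a strand of $\mathbf p_3$ joins $g_t^-$ to $g_{t-1}^+$ through $\ell_t$. The strands form two disjoint paths from $\{g_s^-,g_s^+\}$ to $\{g_r^-,g_r^+\}$.

For $0\le r\le m+1$, let $z_r$ be $g_c^+$ for the largest $c<r$ with $g_c$ glued, or $O_2$ if there is none. Follow $\mathbf p_2$ from $g_r^+$ to $z_r$, and then $\mathbf p_3$ to $g_r^-$. This joins the two disjoint paths into one path $H(s,r)$ from $g_s^-$ to $g_s^+$.

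*Irregular gluings.* We show that every irregular gluing has a path from $O_0$ to $O_3$ containing both blocks of some guard.

Case (i): $\alpha$ is not glued. If the last glued block of $\mathbf p_3$ is some $g_c$, or there is none, follow $\mathbf p_1$, then $\mathbf p_2$ to $z_{m+1}$, then $\mathbf p_3$ to $O_3$.

Otherwise, let $\ell_a$ and $\ell_b$ be the first and last active blocks. Follow $\mathbf p_1$ to $\ell_a^-$. Go backward along $\mathbf p_3$ to $z_a$, backward along $\mathbf p_2$ to $O_1$, and backward along $\mathbf p_1$ to $\ell_b^+$. Then follow $\mathbf p_3$ to $O_3$. The pieces taken from $\mathbf p_1$ and $\mathbf p_3$ have no glued block in their interiors, so this is a path. Both constructions contain $\alpha$ twice.

Case (ii): $\alpha$ is glued, and $j$ is the largest index with $g_j$ not glued. Start with $O_0,\alpha$. If $j=m$, follow $\mathbf p_2$ to $z_{m+1}$ and $\mathbf p_3$ to $O_3$. If $j<m$, go to $g_m^-$, follow $H(m,j+1)$, and go to $O_3$. The path contains $g_j$ twice.

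Case (iii): $v_0$ is the only guard that is not glued. If no block is active, go from $O_0$ through $\alpha^-$ to $O_1$, and backward along $\mathbf p_1$ to $\alpha^+$. Then go to $g_m^-$, follow $H(m,0)$, and go to $O_3$.

Otherwise, let $\ell_a$ be the first active block. Follow $\mathbf p_1$ to $\ell_a^-$, go to $g_{a-1}^+$, and traverse $H(a-1,0)$ in reverse. Then go backward along $\mathbf p_2$ to $g_m^+$, and on to $O_3$. Each of these two paths contains $v_0$ twice.

In each construction, the type of the path depends on at most three indices. Put these $O(n^3)$ types into $\mathbf R$. Every irregular gluing then has a path with type in $\mathbf R$. A regular gluing has no path of these types, because it has only one block of each guard.

*Clauses.* For a clause $\kappa$, consider the following walk in a regular gluing. Go from $O_0$ through $\alpha^-$ to $O_1$, backward along $\mathbf p_1$ to $v_0^+=\ell_0^+$, and on to $g_0^-$. For $t=1,\dots,m$, pass from $g_{t-1}$ to $g_t$ by the strand of $\mathbf p_3$ if literal $t$ belongs to $\kappa$, and by the strand of $\mathbf p_2$ otherwise. Cross the block $g_{t-1}$ first if the strand starts at its other end. Finally, cross $g_m$ if necessary and go to $O_3$.

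The type $T_\kappa$ of this walk depends only on $\kappa$, and the walk is its unique lift from $O_0$. The walk covers the blocks $v_1,\dots,v_n$ of $\mathbf p_1$, so it is a path exactly when no literal of $\kappa$ is active. In particular, $T_\kappa$ is a relational path. Add every $T_\kappa$ to $\mathbf R$.

A gluing now avoids $\mathbf R$ exactly when it is regular and its active literals satisfy $\varphi$. The construction takes polynomial time and has $h=O(n)$, which proves both assertions. □

### 5.2 EQUIVALENCE IN POLYNOMIAL TIME

By Theorem 3 and (D3), testing equivalence requires deciding whether two dependencies can form an unshielded triple. Lee and Honavar (2016, Section 4.1.1) outline a test that examines three paths $R_r,R_s,R_t$, derived from three *characteristic anchors*. Those paths do not suffice.

In the block notation above, let $P=O_0\,g_1\,g_0\,O_1$ and $Q=O_1\,g_0\,g_1\,O_2$. There are four gluings, and each has a path from $O_0$ to $O_2$ through $O_1$. Make these four types the dependencies between the two outer attribute classes. Every triple formed by $P$ and $Q$ is then shielded. When both letters are glued, the shielding path visits $O_0,g_1^-,g_0^+,O_1,g_0^-,g_1^+,O_2$. The characteristic anchors are $g_1^+$, $g_1^-$ and $g_0^+$, and $R_r,R_s,R_t$ all avoid $O_1$. The three-path test therefore reports an unshielded triple.

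The example does not affect their equivalence theorem. It does affect the efficient test, which we repair by applying their choice of extreme anchors recursively.

**Theorem 9.** *Markov equivalence of RCMs is decidable in time polynomial in the input size, with no bound on hop length.*

*Proof.* Ground adjacencies agree on all skeletons exactly when the dependencies agree up to direction, as single-path fragments show. It remains to examine each pair of dependencies that forms a collider in just one of the models.

Read their paths $P,Q$ toward the middle class. Let $\mathbf R$ list the paths of the dependencies between the outer classes, read from the start of $P$. If the outer classes coincide, let $\mathbf R$ consist of the zero-hop path. We must decide whether paths $\mathbf p,\mathbf q$ of types $P,Q$ can end at the same item while $\mathbf p\cup\mathbf q$ has no path between their starts with type in $\mathbf R$.

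A *run* identifies a subpath of $\mathbf p$ with a subpath of $\mathbf q$, preserving classes, so that this identification alone gives a fragment. It is *forward* if positions increase together or it consists of one item, and *backward* otherwise. A run that identifies the two ends is *final*, and is necessarily forward. There are polynomially many runs. In any fragment, the components of $\mathbf p\cap\mathbf q$ are runs that are disjoint on both paths. Conversely, gluing along such runs gives a fragment, because the constraints are local to each item.

Let $F(a,b,\mathbf T)$ assert that there are disjoint runs, including a final one, after position $a$ of $\mathbf p$ and position $b$ of $\mathbf q$, with the following property: gluing the suffixes $\mathbf p[a..]$ and $\mathbf q[b..]$ along them leaves no path from $\mathbf p[a]$ to $\mathbf q[b]$ with type in $\mathbf T$. Our question is $F(0,0,\mathbf R)$, except that its runs may also use position $0$.

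Write $\tau(c,d)=P[a..c]\,Q[d..b]$, where the second part is read backward. We claim that $F(a,b,\mathbf T)$ holds if and only if one of the following holds for runs in the permitted range.

(A) Some forward run starts at positions $(c,d)$ with $\tau(c,d)\notin\mathbf T$, and it is final or is followed on both paths by a final run.

(B) There are backward runs $S,T$ such that either $S=T$, or $S$ precedes $T$ on $\mathbf p$ and follows it on $\mathbf q$. Let $(c,d)$ be the pair of $S$ that is first on $\mathbf p$, and $(c',d')$ the pair of $T$ that is first on $\mathbf q$. We require $\tau(c,d),\tau(c',d')\notin\mathbf T$ and $F(c',d,\mathbf T')$, where

$$\mathbf T'=\{U: P[a..c]\;\tilde U\;Q[d'..b]\in\mathbf T\}.$$

For sufficiency, the gluing in (A) has just one path between the starts, of type $\tau(c,d)$. In (B), add $S$ and $T$ to the runs witnessing $F(c',d,\mathbf T')$. The pieces $\mathbf p[a..c]$ and $\mathbf q[b..d']$ are pendant. Their inner ends are the only items shared by the middle part $\mathbf p[c..c']\cup\mathbf q[d'..d]$ and the inner part $\mathbf p[c'..]\cup\mathbf q[d..]$. A path between the starts thus uses only one of these parts. The middle part gives $\tau(c,d)$ and $\tau(c',d')$, and the inner part is accounted for by $\mathbf T'$.

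For necessity, take witnessing runs, and let $S$ be the first on $\mathbf p$ and $T$ the first on $\mathbf q$. Define $(c,d)$ and $(c',d')$ as in (B). Paths of types $\tau(c,d)$ and $\tau(c',d')$ exist, so neither type is in $\mathbf T$. If $S$ or $T$ is forward, (A) holds. Otherwise, keep the runs after $c'$ on $\mathbf p$ and after $d$ on $\mathbf q$. Every path across the inner part extends to a path between the starts, because no item before $c$ on $\mathbf p$ or before $d'$ on $\mathbf q$ is shared. Hence (B) holds.

Up to reversal, each set $\mathbf T$ in the recursion has the form $\{U:\Lambda U\Lambda'\in\mathbf R\}$. If it is nonempty, $\Lambda$ and $\Lambda'$ are a prefix and a suffix of a member of $\mathbf R$. There are thus polynomially many subproblems, and dynamic programming solves them. □

## 6 MEEK'S CONJECTURE AND CAUSAL DISCOVERY

A dependency is *covered* if it is rigid and every ground edge $x\to y$ that it induces satisfies $pa(y)=pa(x)\cup\{x\}$. These edges form a matching, so they can be reversed one at a time using (D3). Reversing a covered dependency therefore preserves the equivalence class, while adding a dependency moves upward under $\preceq$. Both moves are required to keep the class graph acyclic.

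We say that *Meek's conjecture holds on a diagram* if, for every choice of attribute classes, these moves lead from $\mathcal M$ to $\mathcal M'$ whenever $\mathcal M\preceq\mathcal M'$.

**Definition 10** (Bridged Diagram)**.** A diagram is *bridged* if no rigid edge lies on a cycle of any skeleton.

Equivalently, no relational path traverses a rigid edge twice in the same direction. Going twice around a cycle gives such a path, and identifying the two traversals gives a cycle. Diagrams with only *many* cardinalities are bridged, as are those whose skeletons are all forests. A diagram in which employees belong to one department and can share products is not bridged, since two colleagues with a common product close a cycle.

**Theorem 11.** *Meek's conjecture holds on a diagram if and only if the diagram is bridged. More precisely:*

*(a) On a bridged diagram, inclusion is equivalent to (C1) and (C2), and is decidable in polynomial time. If $\mathcal M\preceq\mathcal M'$, then $|\mathbf D'|-|\mathbf D|$ additions and at most $\binom{|\mathcal A|}{2}$ covered reversals transform $\mathcal M$ into $\mathcal M'$.*

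*(b) Every other diagram has models $\mathcal M\preceq\mathcal M'$ with three attribute classes such that $\mathcal M'$ cannot be reached from $\mathcal M$, even by additions and arbitrary moves within equivalence classes.*

*Proof.* (a) By the last assertion of Lemma 1(b), the end items of any $X$-walk are joined by a path whose type is the reduct of its route. So (C1) and (C2) exclude violations.

We construct the transformation by induction on $|\mathcal A|$. Let $X$ be the last class under $<$. Suppose first that $X$ has no child in $\mathcal M$. By (C2), all its incoming dependencies belong to $\mathbf D'$. Deleting $X$ from both models creates no violation. Transform the smaller models by induction, carrying $X$ along as a sink, which does not affect whether a dependency is covered. Then add the missing dependencies into $X$.

Suppose now that $X$ has a child. It suffices to reach, by additions and one covered reversal, a model $\mathcal M^*\preceq\mathcal M'$ in which $X$ has one child fewer. We use the arc reversal of Shachter (1986), choosing the child as Chickering (2002) does. Let $T$ be the $<$-least descendant of $X$. Among the children of $X$ that are ancestors of $T$, let $Y$ be first in a topological order of $\mathcal M$. No directed path from $X$ to $Y$ then has an intermediate class.

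All dependencies out of $X$ are inverted, and hence rigid. Only one of them, say $Q.X\to\mathcal V_Y$, enters $Y$, since two would give a route $Y\leftarrow X\to Y$ that fails (C2). Make the following additions where they are not already present:

- $\mathrm{red}(QP).W\to\mathcal V_Y$ for each $P.W\to\mathcal V_X$ in $\mathbf D$;
- $\mathrm{red}(\tilde QP).W\to\mathcal V_X$ for each $P.W\to\mathcal V_Y$ in $\mathbf D$ with $W\ne X$.

Then reverse $Q.X\to\mathcal V_Y$ to obtain $\mathcal M^*$. None of the classes $W$ is a descendant of $X$, so every step preserves acyclicity.

Consider the saturation of any skeleton. It is finite, because the rigid edges of a bridged diagram form a forest. Rigid relational paths lift to paths in it, so $Q$ matches the vertices of classes $X$ and $Y$ bijectively. If $i\in Q|_j$, Lemma 1(b) gives $P|_i\subseteq\mathrm{red}(QP)|_j$, and the same argument with $\tilde Q$ gives equality. Hence, for each matched pair $x,y$, the additions give both vertices exactly the old parents of either, other than $x$, while retaining $x\to y$. A ground graph on a skeleton is an induced subgraph of the one on its saturation. The reversed dependency is therefore covered.

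Let $\mathcal G$ and $\mathcal G^*$ be the ground graphs of $\mathcal M$ and $\mathcal M^*$ on the saturation. Violations persist under saturation. It thus suffices to turn any $Z$-walk from $u$ to $w\ne u$ in $\mathcal G^*$ into one in $\mathcal G$. Let $L$ be the set of vertices that are low relative to $Z$. By (D2), such a walk exists exactly when the moral graph on the ancestors of $L$ has a path from $u$ to $w$ with interior outside $L$.

If $Z<T$, no vertex of class $X$ or $Y$ is an ancestor of $L$ in either graph. The two moral graphs then coincide.

If $Z\ge T$, take a directed chain from $Y$ to $T$ in $\mathcal M$. Its dependencies are inverted by the choice of $T$, so they are rigid. All vertices of classes $X$ and $Y$ are therefore ancestors of $L$ in $\mathcal G$. It follows that every ancestor of $L$ in $\mathcal G^*$ is one in $\mathcal G$. Each family of $\mathcal G^*$ is a family of $\mathcal G$, or lies in the union of the $\mathcal G$-families of a matched pair $x,y$. Every other member of that union is morally adjacent to $x$ in $\mathcal G$.

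If $Z<X$, then $x\notin L$, and we replace each new moral edge by a detour through the corresponding $x$. If $Z=X$, all vertices are low and the path is a single edge. When that edge lies in such a union, $u=x$, because $x$ is the union's only vertex of class $X$. The edge is then already present for $\mathcal G$. This proves $\mathcal M^*\preceq\mathcal M'$.

Each class requires at most one reversal for every earlier class. No dependency is ever deleted, which gives the stated counts.

(b) Let the rigid edge $\{a,b\}$ lie on a cycle of a skeleton, and let $A,B$ be the classes of $a,b$. Let $P$ be the type of the rest of the cycle, from $a$ to $b$, and let $Q=[B,A]$. Then $P$ has at least three hops, and $PQ$ is a relational path. Put attribute classes $W,Y$ on $A$ and $X$ on $B$, and let $\mathcal M$ be $W\xrightarrow{P}X\xrightarrow{Q}Y$.

Form a second model from $W\xrightarrow{P}X$, $Y\xrightarrow{\tilde Q}X$, and all dependencies from $W$ to $Y$ that are no longer than $PQ$. Use the order $W<Y<X$. An $X$-walk ends at its start or at a neighbor. A $Y$-walk ends at its start or at a grandparent. There are no $W$-walks. So there is no violation.

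Delete dependencies from $W$ to $Y$ for as long as inclusion is preserved, and call the result $\mathcal M'$. The two dependencies into $X$ cannot be deleted either, as they represent adjacencies of $\mathcal M$. Thus no deletion from $\mathcal M'$ preserves inclusion. By (C2), $\mathcal M'$ contains $W\xrightarrow{PQ}Y$. It also contains $W\xrightarrow{[A]}Y$, since otherwise $a.Y\leftarrow b.X\leftarrow a.W$ would be a violation on the cycle.

We claim that $\mathcal M'$ is alone in its equivalence class. An equivalent model has the same dependencies up to direction. On a path of type $PQ$ from $i$ to $k$, the triple $i.W\to k.Y\leftarrow k.W$ is an unshielded collider. This orients all dependencies between $W$ and $Y$. On the single edge $\{a,b\}$, the triple $a.W\to a.Y\to b.X$ is an unshielded non-collider, which forces $Y\to X$. Acyclicity then forces $W\to X$.

In any transformation from $\mathcal M$ to $\mathcal M'$, the last step that changes the model must consequently be an addition. Undoing it would be a deletion from $\mathcal M'$ that preserves inclusion, a contradiction. □

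**Backward Search** Suppose that we have an independence oracle for an unknown $\mathcal M$, and a candidate $\mathcal N\succeq\mathcal M$. Backward search looks for a model $\mathcal N'$ equivalent to the current candidate, and a dependency $P.Z\to\mathcal V_X$ of $\mathcal N'$, for which the oracle confirms

$$\mathcal V_X\perp\!\!\!\perp P.Z\mid pa(\mathcal N',\mathcal V_X)\setminus\{P.Z\}.$$

It deletes this dependency from $\mathcal N'$ and repeats until no deletion is available. This is the relational counterpart of the second phase of greedy equivalence search (Chickering, 2002).

**Corollary 12.** *Backward search recovers the equivalence class of $\mathcal M$, for all attribute classes and all $\mathcal M\preceq\mathcal N$, if and only if the diagram is bridged.*

*Proof.* The query succeeds exactly when the deletion preserves inclusion. Indeed, the smaller model entails the queried statement. Conversely, contraction combines that statement with (2) for $\mathcal N'$ to give (2) for the smaller model.

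On a bridged diagram, a transformation from $\mathcal M$ to an inequivalent candidate contains an addition. Its last addition supplies an available deletion. On any other diagram, the search stops at the model $\mathcal M'$ of Theorem 11(b), which is not equivalent to $\mathcal M$. □

## 7 SUMMARY AND DISCUSSION

We extended the characterization of Markov equivalence under path semantics to Markov inclusion. Inclusion is fixed-parameter tractable in the hop length but coNP-hard in general, while equivalence can be tested in polynomial time. The difficulty comes from cycles of a skeleton that pass through a participation of cardinality one. Where such cycles are impossible, inclusion is polynomial, Meek's conjecture holds, and backward search is complete. Wherever they are possible, the last two properties fail with three attribute classes.

Several questions remain open. (i) Inclusion is coNP-complete when all cardinalities are one. For mixed cardinalities, we have shown only coNP-hardness and membership in $\Pi_2^p$. (ii) A factor of $\log h$ in the exponent separates Theorems 7 and 8. (iii) It is unknown whether a simple additional move restores a transformational characterization on diagrams that are not bridged. (iv) Corollary 12 assumes an oracle, and a score-based version for a single finite skeleton would need further assumptions.

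## References

Ahsan, R., Arbour, D., and Zheleva, E. (2022). Relational causal models with cycles: Representation and reasoning. arXiv:2202.10706.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Ejaz, A. and Bareinboim, E. (2026). Relational structural causal models. arXiv:2606.14892.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Kočka, T., Bouckaert, R. R., and Studený, M. (2001). On characterizing inclusion of Bayesian networks. In *Proceedings of UAI*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20(5):491–505.

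Lee, S. and Honavar, V. (2015). Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103.

Lee, S. and Honavar, V. (2016). A characterization of Markov equivalence classes of relational causal models under path semantics. In *Proceedings of UAI*.

Lee, S. and Honavar, V. (2019). Towards robust relational causal discovery. In *Proceedings of UAI*.

Maier, M., Marazopoulou, K., Arbour, D., and Jensen, D. (2013). A sound and complete algorithm for learning causal models from relational data. In *Proceedings of UAI*.

Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

Negro, M., Piras, A., Ahsan, R., Arbour, D., and Zheleva, E. (2025). Relational causal discovery with latent confounders. In *Proceedings of UAI*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

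Peña, J. M. (2011). Towards optimal learning of chain graphs. arXiv:1109.5404.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research*, 34(6):871–882.

Shachter, R. D. (1998). Bayes-Ball: The rational pastime. In *Proceedings of UAI*.

Stallings, J. R. (1983). Topology of finite graphs. *Inventiones Mathematicae*, 71:551–565.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of UAI*.
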